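\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}

\title{Ideal Combination of Probability Forecast Sequences\\ from a Single Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider several calibrated forecasters who repeatedly revise their probability forecasts for the same observation. The ideal combination of their forecasts depends on how their information overlaps, which is usually assumed or learned from many events. We show that it can be computed exactly from the revisions for one event, before the observation is made. Our result holds for observations in a Polish space when news arrives continuously from countably many sources and separate pieces of news are conditionally independent. Each forecaster may see a different part of each source, with arbitrary delays, and one rule gives the ideal combination for all such information structures. The main tool is a way of recovering, from a single pair of Brownian paths, a covariance carried by countably many unknown increasing curves. We show that none of our three conditions on the news can be dropped, and we give an error bound for finite sequences without delays.
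\end{abstract}

\section{Introduction}
A probability forecast for an observation $Y$ is a random probability measure $\mu$ on the space in which $Y$ lies. It is \textit{ideal} given a $\sigma$-algebra $\Psi$ if $\mu=\Law(Y|\Psi)$, and \textit{auto-calibrated} if it is ideal given $\sigma(\mu)$. Forecasters often publish a whole \textit{fixed-event} sequence of forecasts for the same $Y$, revising as news arrives. In \cite{WF}, Wilkinson and Ferro define auto-calibration for such a sequence, identify it with a martingale property, and test it using the revisions. Their test needs only one event: the revisions take the place of a collection of past cases.

We shall ask how far that replacement can be taken. Forecasts are assessed so that better ones can be made. When several calibrated forecasters predict the same $Y$, the best forecast we can extract from them is the conditional distribution of $Y$ given everything they have published, which we call the \textit{ideal combination}. It depends on how their information overlaps, because shared evidence should be counted only once. Calibration does not determine the overlap (see \cite{DDM}), and a non-trivial weighted average of distinct calibrated forecasts of a binary event is not even calibrated (\cite{RG}).

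In \cite{ABS}, Arieli, Babichenko and Smorodinsky study combination for a single binary event, with one forecast from each forecaster. They show that a loss is unavoidable. Even when one of two forecasters, we do not know which, has all of the other's information, the smallest worst-case excess Brier score is $(5\sqrt5-11)/8$. One response is to optimise against all information structures that are consistent with calibration (\cite{GLM}). Another is to ask the forecasters further questions (\cite{PSM}). A third is to train on past events with known outcomes, as in \cite{BG} and, for forecast sequences, \cite{SJMTU}.

The work closest to ours is \cite{SJPU}, in which Satop\"a\"a, Jensen, Pemantle and Ungar note that in a Gaussian model calibration makes the ideal combination a function of the forecasts and their covariance matrix. No outcomes are then needed, but they estimate the matrix from forecasts of several events. The recent method of \cite{Fusion} also uses correlations across events.

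In this paper, we show that one event is enough. We consider forecasters who read countably many sources of news. The news arrives continuously, and separate stretches of it are independent given $Y$. We are not told how many sources there are, how informative they are, which parts each forecaster sees, or when they see them. We construct a single rule that takes the forecasts published so far and returns the ideal combination, with probability one, for every information structure of this kind (Theorem \ref{main}). Its output is an auto-calibrated sequence, and no combination has a better expected score under any proper scoring rule, even one designed with full knowledge of the structure. As far as we know, no earlier rule attains the ideal combination from the forecasts for one event when the overlap is unknown.

The last step of our proof is a Gaussian regression, in the spirit of \cite{SJPU}. The main difficulty is to find the covariances. Forecasters who read the same news at different times may have no simultaneous covariation at all, and each source has its own unknown, time-varying delay. In \cite{HRY}, Hoffmann, Rosenbaum and Yoshida estimate one constant delay by maximising a shifted covariation. Time-warping methods, such as that of \cite{SZ}, search for one varying delay. We prove that the covariance can be recovered exactly when countably many delays are superposed, with no smoothness assumed (Theorem \ref{curves}).

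In section \ref{structures}, we describe the information structures and state our main theorem. In section \ref{covariation}, we recover covariances from a single pair of paths. In section \ref{rule}, we construct the rule and show that our conditions cannot be dropped. Section \ref{finite} treats finite sequences with non-Gaussian news. Examples follow in section \ref{examples} and a discussion in section \ref{discussion}.

\section{Gradual information structures}\label{structures}
In this section we say how the forecasters obtain their information, and state our main result.

We work on a probability space $(\Omega,\mathcal F,\mathbb P)$. Let $Y$ take values in a complete separable metric space $S$, and suppose that its distribution $\mu_0$ has full support. Fix a dense sequence $y_0,y_1,\ldots$ in $S$ and write $o=y_0$. Let $\N\subset\mathcal F$ be a $\sigma$-algebra representing all of the news, and let $(P_y)_{y\in S}$ be a probability kernel giving the law of the news when $Y=y$, so that
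\[
\mathbb P(\{Y\in B\}\cap D)=\int_B P_y(D)\,\mu_0(dy)
\]
for Borel $B\subset S$ and $D\in\N$. We write $E_y$ for expectation under $P_y$. There are $k$ forecasters, and time runs over $[0,1]$. A \textit{schedule} is a non-random, continuous, non-decreasing function $\tau:[0,1]\to[0,1]$ with $\tau(0)=0$.

\begin{definition}
An \textit{information structure} specifies, for each forecaster $a\in\{1,\ldots,k\}$ and each source $j\in\mathbb N$, a schedule $\tau^a_j$ and $\sigma$-algebras $\N^a_j(u,w)\subset\N$ for $0\le u\le w\le1$. These are trivial when $u=w$ and satisfy $\N^a_j(u,w)=\N^a_j(u,v)\vee\N^a_j(v,w)$ for $u\le v\le w$. We write
\[
\N_j(u,w)=\bigvee_{a}\N^a_j(u,w),\qquad \Psi^a_t=\bigvee_j\N^a_j(0,\tau^a_j(t)).
\]
\end{definition}

Here $\N^a_j(u,w)$ is what forecaster $a$ can see of source $j$ between positions $u$ and $w$, and $\tau^a_j(t)$ is the position they have reached by time $t$. Thus $\Psi^a_t$ is everything they know at time $t$. Sources may be trivial, so finitely many sources are allowed.

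\begin{definition}\label{gradual}
An information structure is \textit{gradual} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each $y$ and each partition $0=u_0<\cdots<u_m=1$, the $\sigma$-algebras $\N_j(u_{i-1},u_i)$, for $j\in\mathbb N$ and $1\le i\le m$, are independent under $P_y$.
\item The measures $P_y$ are mutually absolutely continuous.
\item The log-likelihood ratios
\[
\Lambda^a_j(u,y)=\log\frac{dP_y}{dP_o}\bigg|_{\N^a_j(0,u)},\qquad L^a_t(y)=\log\frac{dP_y}{dP_o}\bigg|_{\Psi^a_t}
\]
have versions that are continuous in $u$ and in $(t,y)$ respectively, with $\int e^{L^a_t}\,d\mu_0<\infty$ for all $t$.
\end{enumerate}
\end{definition}

Condition (i) says that separate stretches of news are independent given $Y$. It allows any dependence between different forecasters' views of the same stretch. Condition (ii) says that the news never separates two values of $Y$ with certainty, and condition (iii) says that evidence does not arrive in lumps. The schedules are otherwise unrestricted. A forecaster may ignore a source, or lead on one source while lagging on another. By cutting a source into several sources we can also let forecasters read its sections in different orders.

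Each forecaster is ideal given their own information. By Bayes' theorem, forecaster $a$ publishes
\begin{equation}\label{bayes}
\mu^a_t(dy)=\Law(Y|\Psi^a_t)(dy)\propto e^{L^a_t(y)}\,\mu_0(dy)
\end{equation}
at time $t$. In particular $\mu^a_0=\mu_0$. We call $H_t=(\mu^a_s:a\le k,\ s\le t)$ the \textit{history} at time $t$, and write $\G_t=\sigma(H_t)$.

\begin{definition}
A \textit{combination rule} is a family $(\Pi_t)_{t\in[0,1]}$ in which $\Pi_t$ is a measurable function from histories at time $t$ to probability measures on $S$.
\end{definition}

Spaces of paths always carry their product $\sigma$-algebras, so a measurable function of a path depends on only countably many of its values.

\begin{theorem}\label{main}
There is a combination rule, depending only on $S$ and $k$, such that for every $\mu_0$, every gradual information structure and every $t\in[0,1]$,
\[
\Pi_t(H_t)=\Law(Y|\G_t)\quad\text{almost surely.}
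\]
\end{theorem}

We prove this in section \ref{rule}. The following consequence is immediate.

\begin{corollary}
For every gradual information structure and all $t_1<\cdots<t_n$, the forecasts $\Pi_{t_1}(H_{t_1}),\ldots,\Pi_{t_n}(H_{t_n})$ form an auto-calibrated sequence in the sense of \cite{WF}: each is ideal given itself and its predecessors. Moreover, if $\mathrm S$ is a negatively oriented proper scoring rule and $\nu$ is any $\G_t$-measurable forecast, then $\mathbb E[\mathrm S(\Pi_t(H_t),Y)]\le\mathbb E[\mathrm S(\nu,Y)]$ whenever both expectations exist.
\end{corollary}

\begin{proof}
The sequence is ideal given the filtration $(\G_{t_i})$, so it is auto-calibrated by Proposition 2.4 of \cite{WF}. For the inequality, condition on $\G_t$ and use the propriety of $\mathrm S$.
\end{proof}

\begin{remark}
Because the rule does not depend on the structure, the structure may itself be random. Suppose that it is selected by a random element $\Theta$ independent of $Y$, and that the forecasts are those of the selected structure. Conditioning on $\Theta$ gives $\Pi_t(H_t)=\Law(Y|\G_t,\Theta)$. The left side is $\G_t$-measurable, so it also equals $\Law(Y|\G_t)$. This covers random delays and random fluctuations in the flow of news.
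\end{remark}

\section{Covariation along unknown curves}\label{covariation}
In this section we show how to find the covariance of two Gaussian processes from one pair of paths when they are driven by the same sources with unknown delays.

For real paths $Z$ and $Z'$ we write
\[
[Z,Z']_t=\lim_{n\to\infty}\sum_{i=1}^{2^n}\big(Z_{ti2^{-n}}-Z_{t(i-1)2^{-n}}\big)\big(Z'_{ti2^{-n}}-Z'_{t(i-1)2^{-n}}\big)
\]
and $[Z]_t=[Z,Z]_t$. Whenever we define a real function of paths by a limit, we give it the value $0$ if there is no finite limit. We shall need two classical results of L\'evy.

\begin{lemma}\label{levy}
Let $Z$ be a continuous process in $\mathbb R^d$ with independent increments and $Z_0=0$. Then $Z$ is Gaussian, with continuous mean and covariance functions. If the mean has bounded variation then $[Z^i,Z^l]_t=\Cov(Z^i_t,Z^l_t)$ almost surely, for all $i$, $l$ and $t$.
\end{lemma}

See Chapter 14 of \cite{Kal}. The second statement follows from the almost sure convergence of Brownian quadratic variation along nested partitions, by a deterministic time change and polarisation.

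Lemma \ref{levy} gives the covariance of simultaneous increments. With delays, the covariance lies along curves in the plane of pairs of times.

\begin{definition}
An \textit{increasing curve} is a map $g(x)=(h(x),x-h(x))$, for $x\ge0$, such that $h(0)=0$ and both coordinates are non-decreasing. A finite signed measure $\gamma$ on $[0,1]^2$ is \textit{ordered} if its total variation $|\gamma|$ is carried by countably many increasing curves and has absolutely continuous marginals.
\end{definition}

The function $h$ is necessarily $1$-Lipschitz. Every subset of $[0,1]^2$ that is totally ordered coordinatewise lies on an increasing curve. Indeed, after adjoining the origin, the first coordinate on such a set is a non-decreasing $1$-Lipschitz function of the sum of the coordinates. We can extend this function by continuity, then linearly across gaps, and then as a constant.

We now define our estimator. Distances in the plane are in the maximum norm. For $N\ge2$, divide $(0,1]^2$ into the $N^2$ \textit{cells} $I_p\times I_q$, where $I_p=((p-1)/N,p/N]$. We identify a set $A$ of cells with its union. For paths $X$ and $X'$ on $[0,1]$ let
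\[
C_N(A)=\sum_{I_p\times I_q\in A}\big(X_{p/N}-X_{(p-1)/N}\big)\big(X'_{q/N}-X'_{(q-1)/N}\big).
\]
For $1\le M\le N$, consider an increasing curve for which $h$ is linear on each interval $[iM/N,(i+1)M/N]$ and takes values in $N^{-1}\mathbb Z$ at the endpoints. We call its first $\lceil2N/M\rceil$ edges an \textit{$M$-polygon}.

\begin{definition}\label{estimator}
For $1\le J,M\le N$, let $\mathcal A_N(J,M)$ consist of the sets of cells that can be obtained as follows. Choose $J$ $M$-polygons and mark some of their edges, possibly none. Take all cells containing a point within $2/N$ of a marked edge. Then delete every row and every column that contains more than $J$ of those cells. Let
\[
e_N(J,M)=3J^2\left(\frac{\log(2M+2)}{M}+\frac{\log N}{N}\right),\qquad \pen_N(J,M)=2\sqrt{e_N(J,M)}+2e_N(J,M),
\]
and define
\[
\hat\rho_N^{\,\pm}=\max_{1\le J,M\le N}\ \max_{A\in\mathcal A_N(J,M)}\big\{\pm C_N(A)-\pen_N(J,M)\big\},\qquad \hat\rho_N=\hat\rho_N^{\,+}-\hat\rho_N^{\,-}.
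\]
\end{definition}

\begin{theorem}\label{curves}
Let $X$ and $X'$ be jointly Gaussian processes on $[0,1]$, each with the finite-dimensional distributions of standard Brownian motion. Suppose that
\[
\mathbb E[X_rX'_{r'}]=\gamma([0,r]\times[0,r'])\qquad\text{for all } r,r'\in[0,1],
\]
where $\gamma$ is ordered. Then $\hat\rho_N\to\mathbb E[X_1X'_1]$ almost surely.
\end{theorem}

An unpenalised search would find covariance where there is none. For independent Brownian motions, just selecting the diagonal cells with positive products gives a sum tending to $1/\pi$. The true curves differ from such spurious alignments in being differentiable almost everywhere. We shall see that most of their mass can therefore be located to within a few cells using only $o(N)$ bits. Penalising by description length is a standard device (see \cite{BC}), and chains of line segments are used to detect curves in noise in \cite{ADH}.

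We need the following form of the Gaussian quadratic inequality in \cite{LM}, whose short proof is deferred to the Appendix.

\begin{lemma}\label{chaos}
In the setting of Theorem \ref{curves}, let $A$ have at most $J$ cells in each row and each column. Then for $e>0$,
\[
\mathbb P\big(|C_N(A)-\gamma(A)|>2\sqrt e+2e\big)\le2\exp(-Ne/J).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{curves}]
Let $\gamma=\gamma^+-\gamma^-$ be the Jordan decomposition, and write $\|\gamma^\pm\|$ for the total masses. It suffices to show that $\hat\rho_N^{\,+}\to\|\gamma^+\|$ almost surely, since we can then replace $X'$ by $-X'$.

\textit{Upper bound.} An $M$-polygon has at most $3N/M$ edges. Each edge has $M+1$ possible slopes and may be marked or not, so
\[
\log|\mathcal A_N(J,M)|\le 3JN\log(2M+2)/M.
\]
By Lemma \ref{chaos}, the probability that
\begin{equation}\label{uniform}
|C_N(A)-\gamma(A)|\le\pen_N(J,M)\quad\text{for all } J,M\le N\text{ and all } A\in\mathcal A_N(J,M)
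\end{equation}
fails is at most $2N\sum_{J\ge1}N^{-3J}\le4N^{-2}$. By the Borel--Cantelli lemma, almost surely (\ref{uniform}) holds for all large $N$. When it holds, $\hat\rho_N^{\,+}\le\max_A\gamma(A)\le\|\gamma^+\|$.

\textit{Covering the curves.} Let $g_i=(h_i,\mathrm{id}-h_i)$, for $i\in\mathbb N$, be increasing curves that carry $|\gamma|$. Call $g_i(x)$ a regular point of $g_i$ if $h_i$ is differentiable at $x$. Since $h_i$ is Lipschitz, the remaining values of $x$ form a null set whose image under $h_i$ is also null. The first marginal of $|\gamma|$ is absolutely continuous, so $|\gamma|$ is carried by the regular points of the curves.

Fix $\varepsilon>0$. By inner regularity there are $J_0\in\mathbb N$ and a compact set $F\subset(0,1]^2$, each point of which is a regular point of one of $g_1,\ldots,g_{J_0}$, such that
\[
\gamma^+(F)\ge\|\gamma^+\|-\varepsilon,\qquad\gamma^-(F)=0.
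\]
Fix $M$ and let $N\ge M$. For $i\le J_0$, let $g_{i,N}$ be the $M$-polygon whose first coordinate at each vertex $x=lM/N$ is $\lfloor Nh_i(x)\rfloor/N$. Mark the edges that come within $2/N$ of $F$, and let $A'_N$ be the set of cells containing a point within $2/N$ of a marked edge.

Every point of $A'_N$ is within $(M+5)/N$ of $F$. As $F$ is closed, $\gamma^-(A'_N)\to0$.

Now take a point $g_i(x)\in F$, where $i\le J_0$ and $h_i$ is differentiable at $x$. Since $x\le2$, it belongs to the parameter interval of some edge of $g_{i,N}$. That interval has length $M/N$ and $M$ is fixed, so the linear interpolant of $h_i$ between its endpoints differs from $h_i$ at $x$ by $o(1/N)$. Rounding adds at most $1/N$. Hence $g_{i,N}(x)$ is within $2/N$ of $g_i(x)$ for all large $N$, in which case the edge is marked and $g_i(x)\in A'_N$. By Fatou's lemma, $\liminf\gamma^+(A'_N)\ge\gamma^+(F)$. Therefore
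\begin{equation}\label{cover}
\liminf_{N\to\infty}\gamma(A'_N)\ge\|\gamma^+\|-\varepsilon.
\end{equation}

\textit{Deleting crowded rows and columns.} Each $M$-polygon lies within $1/N$ of a set of at most $3N$ points, and at most $49$ cells contain a point within $3/N$ of a given point. So $A'_N$ has at most $147J_0N$ cells. The rows containing more than $J$ of them have total width at most $147J_0/J$, and the same holds for the columns. The marginals of $|\gamma|$ are absolutely continuous, so we can choose $J\ge J_0$, \emph{not depending on $M$ or $N$}, such that these rows and columns have total $|\gamma|$-mass at most $\varepsilon$.

Let $A_N$ be the result of deleting them from $A'_N$. Adding $J-J_0$ unmarked polygons shows that $A_N\in\mathcal A_N(J,M)$ when $N\ge\max(J,M)$. By (\ref{uniform}) and (\ref{cover}), almost surely
\[
\liminf_{N\to\infty}\hat\rho_N^{\,+}\ge\|\gamma^+\|-2\varepsilon-2\lim_{N\to\infty}\pen_N(J,M).
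\]
The last term tends to $0$ as $M\to\infty$ with $J$ fixed. Letting $\varepsilon\to0$ along a sequence completes the proof.
\end{proof}

We now put Theorem \ref{curves} in the form that we shall use.

\begin{proposition}\label{delays}
For $T,T'\in[0,1]$ there is a measurable function $\Gamma_{T,T'}$ of a path on $[0,T]$ and a path on $[0,T']$ with the following property. Let $(U_j,U'_j)$, for $j\in\mathbb N$, be independent, continuous, centred Gaussian processes in $\mathbb R^2$, each starting at $0$ and having independent increments. Let $\tau_j$ and $\tau'_j$ be schedules, and let $Z$ and $Z'$ be continuous processes such that, for each $t$, almost surely
\[
Z_t=\sum_jU_j(\tau_j(t)),\qquad Z'_t=\sum_jU'_j(\tau'_j(t)).
\]
Then $\Gamma_{T,T'}(Z,Z')=\Cov(Z_T,Z'_{T'})$ almost surely.
\end{proposition}

\begin{proof}
Write $w_j(u)=\Var U_j(u)$, $w'_j(u)=\Var U'_j(u)$ and $c_j(u)=\Cov(U_j(u),U'_j(u))$. Almost sure limits of Gaussian vectors are Gaussian, and their moments converge. So $Z$ and $Z'$ are jointly Gaussian, each has independent increments, and
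\begin{equation}\label{covsum}
v(t):=\Var Z_t=\sum_jw_j(\tau_j(t)),\qquad\Cov(Z_t,Z'_{t'})=\sum_jc_j\big(\tau_j(t)\wedge\tau'_j(t')\big).
\end{equation}
By Lemma \ref{levy}, $v$ is continuous and $v(t)=[Z]_t$ almost surely. Below, primed objects are defined from $Z'$ and $T'$ in the same way as unprimed ones are from $Z$ and $T$.

If $v(T)v'(T')=0$ then the required covariance is $0$. Otherwise, for $r\in[0,1]$ let
\[
\theta(r)=\max\{t\le T:v(t)\le r\,v(T)\},\qquad X_r=Z_{\theta(r)}/\sqrt{v(T)}.
\]
Since $v(\theta(r))=r\,v(T)$, the processes $X$ and $X'$ each have the finite-dimensional distributions of standard Brownian motion. We show that their covariance is given by an ordered measure.

For $0\le u\le\tau_j(T)$ let $\phi_j(u)=v(\min\{t:\tau_j(t)\ge u\})/v(T)$. This is non-decreasing in $u$, and
\begin{equation}\label{galois}
\phi_j(u)\le r\iff u\le\tau_j(\theta(r)).
\end{equation}
By (\ref{covsum}) and (\ref{galois}), the sum over $j$ of the push-forwards of $dw_j$ under $\phi_j$ gives mass $v(\theta(r))=r\,v(T)$ to $[0,r]$. This sum is therefore $v(T)\lambda$, where $\lambda$ is Lebesgue measure.

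The covariance matrix of $(U_j,U'_j)$ has non-negative definite increments, so $c_j$ has bounded variation and $|dc_j|(D)^2\le dw_j(D)\,dw'_j(D)$ for every Borel set $D$. Let $\gamma_j$ be the push-forward under $(\phi_j,\phi'_j)$ of $dc_j$ restricted to $[0,\tau_j(T)\wedge\tau'_j(T')]$. By the Cauchy--Schwarz inequality, for Borel sets $B,B'\subset[0,1]$,
\[
\sum_j|\gamma_j|(B\times B')\le\sum_j\sqrt{dw_j(\phi_j\in B)\,dw'_j(\phi'_j\in B')}\le\sqrt{v(T)v'(T')\lambda(B)\lambda(B')}.
\]
Thus $\gamma=\sum_j\gamma_j/\sqrt{v(T)v'(T')}$ is a finite signed measure, and $|\gamma|$ has absolutely continuous marginals. The range of $(\phi_j,\phi'_j)$ is totally ordered, so it lies on an increasing curve. Hence $\gamma$ is ordered. By (\ref{galois}),
\[
\gamma_j([0,r]\times[0,r'])=c_j\big(\tau_j(\theta(r))\wedge\tau'_j(\theta'(r'))\big),
\]
and so (\ref{covsum}) gives $\mathbb E[X_rX'_{r'}]=\gamma([0,r]\times[0,r'])$.

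As $\theta(1)=T$ and $\theta'(1)=T'$, Theorem \ref{curves} shows that almost surely
\begin{equation}\label{Gamma}
\Cov(Z_T,Z'_{T'})=\sqrt{[Z]_T[Z']_{T'}}\ \lim_{N\to\infty}\hat\rho_N(X,X').
\end{equation}
It remains to express the right side in terms of the paths alone. Almost surely, $\theta(r)$ is the supremum of those rational multiples $t$ of $T$ in $[0,T]$ for which $[Z]_t\le r[Z]_T$, and $Z_{\theta(r)}$ is the limit of $Z$ at the times $T\lfloor n\theta(r)/T\rfloor/n$. With these substitutions the right side of (\ref{Gamma}) is a measurable function of the two paths. We take it as $\Gamma_{T,T'}$, with value $0$ when $[Z]_T[Z']_{T'}=0$.
\end{proof}

\section{The combination rule}\label{rule}
In this section we prove Theorem \ref{main}, and then show that each of its hypotheses is needed.

First note that the log-likelihood ratios $L^a_t(y)$ can be read from the forecasts. Writing $B(y,r)$ for an open ball, the continuous density of $\mu^a_t$ with respect to $\mu_0$ is
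\[
f^a_t(y)=\lim_{n\to\infty}\frac{\mu^a_t(B(y,1/n))}{\mu^a_0(B(y,1/n))}.
\]
By (\ref{bayes}), $L^a_t(y)=\log f^a_t(y)-\log f^a_t(o)$. This is a jointly measurable function of $y$ and the history, which we set to $0$ where it is undefined. We also put
\[
W^a_t(y)=L^a_t(y)+\tfrac12[L^a(y)]_t.
\]

Definition \ref{gradual} makes no explicit distributional assumption, but it forces these processes to be Gaussian. Calibration then ties their means to their covariances, as in Le Cam's theory of Gaussian shift experiments.

\begin{proposition}\label{gaussian}
Consider a gradual information structure. Under each $P_z$, the variables $W^a_t(y)$ are jointly Gaussian, and their covariances do not depend on $z$. For all choices of the indices, the following hold almost surely under every $P_{z'}$, $z'\in S$, and under $\mathbb P$:
\begin{align}
E_z[W^a_t(y)]&=[L^a(y),L^a(z)]_t,\label{mean}\\
\Cov\big(W^a_t(y),W^{a'}_{t'}(y')\big)&=\Gamma_{t,t'}\big(W^a(y),W^{a'}(y')\big).\label{cov}
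\end{align}
Here $\Cov$ denotes the common covariance under the measures $P_z$.
\end{proposition}

\begin{proof}
By condition (ii), the measures $P_z$ and the restriction of $\mathbb P$ to $\N$ have the same null sets, so we need not distinguish their almost sure statements.

Fix a source $j$. For $u\le w$, the $\sigma$-algebras $\N^a_j(0,u)$ and $\N^a_j(u,w)$ are independent under both $P_y$ and $P_o$, so the likelihood ratio factorises. Hence $\Lambda^a_j(w,y)-\Lambda^a_j(u,y)$ is almost surely equal to an $\N^a_j(u,w)$-measurable variable. By conditions (i) and (iii), any finite collection of the processes $\Lambda^a_j(\cdot,y)$, with $a$ and $y$ varying, forms a continuous process with independent increments under each $P_z$. It is Gaussian by Lemma \ref{levy}.

Since $E_o[\exp\Lambda^a_j(u,y)]=1$, the mean of $\Lambda^a_j(u,y)$ under $P_o$ is minus half its variance. On $\N^a_j(0,u)$, the measure $P_z$ has density $\exp\Lambda^a_j(u,z)$ with respect to $P_o$. Exponentially tilting a Gaussian vector in this way gives
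\begin{equation}\label{tilt}
E_z[\Lambda^a_j(u,y)]=\Cov_o\big(\Lambda^a_j(u,y),\Lambda^a_j(u,z)\big)-\tfrac12\Var_o\Lambda^a_j(u,y).
\end{equation}
The right side has bounded variation in $u$. By Lemma \ref{levy}, the covariance of $\Lambda^a_j(u,y)$ and $\Lambda^{a'}_j(u,y')$ under $P_z$ is almost surely equal to $[\Lambda^a_j(\cdot,y),\Lambda^{a'}_j(\cdot,y')]_u$. As the null sets are the same for all $z$, this covariance does not depend on $z$.

The sources are independent under $P_y$ and $P_o$, so their likelihood ratios multiply. By martingale convergence,
\[
L^a_t(y)=\sum_j\Lambda^a_j(\tau^a_j(t),y)\quad\text{almost surely.}
\]
Thus the variables $L^a_t(y)$ are jointly Gaussian under each $P_z$, their means and covariances are the sums of those of the sources, and the covariances do not depend on $z$. Summing (\ref{tilt}) gives
\begin{equation}\label{Lmean}
E_z[L^a_t(y)]=\Cov\big(L^a_t(y),L^a_t(z)\big)-\tfrac12\Var L^a_t(y).
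\end{equation}
For a single forecaster $a$, the process $(L^a_t(y),L^a_t(z))$ has independent increments, and its mean has bounded variation by (\ref{Lmean}). Lemma \ref{levy} then gives $W^a_t(y)=L^a_t(y)+\frac12\Var L^a_t(y)$ and $[L^a(y),L^a(z)]_t=\Cov(L^a_t(y),L^a_t(z))$ almost surely. This proves (\ref{mean}).

Finally, $W^a(y)$ is a modification of the continuous process $L^a_t(y)-E_o[L^a_t(y)]$, and the two agree almost surely at the countably many times on which $\Gamma_{t,t'}$ depends. Apply Proposition \ref{delays} under $P_o$, taking $U_j$ and $U'_j$ to be the centred versions of $\Lambda^a_j(\cdot,y)$ and $\Lambda^{a'}_j(\cdot,y')$. This gives (\ref{cov}).
\end{proof}

The right sides of (\ref{mean}) and (\ref{cov}) are functions of the history. So one history tells us how the forecasts would have been distributed under every possible value of $Y$, and it remains to apply Bayes' theorem.

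\begin{proof}[Proof of Theorem \ref{main}]
Fix $t$. For $m\in\mathbb N$ let
\[
\mathcal I_m=\{(a,\,ti2^{-m},\,y_l):1\le a\le k,\ 1\le i\le2^m,\ 1\le l\le m\}.
\]
From the history, form vectors $V_m$ and $b_m(z)$ and a matrix $\Sigma_m$, indexed by $\mathcal I_m$, as follows:
\begin{gather*}
V_m(a,s,y)=W^a_s(y),\qquad b_m(z)(a,s,y)=[L^a(y),L^a(z)]_s,\\
\Sigma_m\big((a,s,y),(a',s',y')\big)=\Gamma_{s,s'}\big(W^a(y),W^{a'}(y')\big).
\end{gather*}
Writing $\Sigma_m^+$ for the Moore--Penrose inverse, define the probability measure
\begin{equation}\label{therule}
\Pi_{t,m}(dz)\propto\exp\Big\{b_m(z)^\top\Sigma_m^+\big(V_m-\tfrac12b_m(z)\big)\Big\}\,\mu^1_0(dz),
\end{equation}
and let $\Pi_t$ be the weak limit of $\Pi_{t,m}$ as $m\to\infty$. If a normalising integral is infinite, or the limit does not exist, use $\mu^1_0$ instead. This is a measurable function of $H_t$ that makes no reference to the information structure.

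Now consider a gradual information structure, and let $\Sigma$ and $b(z)$ be the covariance matrix and mean of $V_m$ under $P_z$. By Proposition \ref{gaussian}, $\Sigma_m=\Sigma$ almost surely, and $b_m(z)=b(z)$ almost surely for each $z$. By Fubini's theorem, almost surely $b_m(z)=b(z)$ for $\mu_0$-almost every $z$.

Under $P_z$ we have $V_m\sim N(b(z),\Sigma)$, and $b(o)=0$. By condition (ii) this law is equivalent to $N(0,\Sigma)$. Hence $b(z)$ lies in the range of $\Sigma$, and the density of the former law with respect to the latter at $x$ is $\exp\{b(z)^\top\Sigma^+(x-\frac12b(z))\}$. By Bayes' theorem, $\Pi_{t,m}=\Law(Y|V_m)$ almost surely.

Almost surely, $W^a_s(y)$ differs from $L^a_s(y)$ by a constant. By continuity and (\ref{bayes}), the increasing $\sigma$-algebras $\sigma(V_m)$ therefore generate $\G_t$ up to null sets. Apply martingale convergence to $\mathbb E[f(Y)|V_m]$ for each $f$ in a countable convergence-determining class of bounded continuous functions. This shows that $\Pi_{t,m}\to\Law(Y|\G_t)$ weakly, almost surely.
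\end{proof}

\begin{remark}
The proof recovers the law of $(Y,V_m)$ for every $m$, and hence the joint law of $Y$ and $H_t$. So a single history also determines each forecaster's expected score at time $t$, and whether one forecaster adds anything to the others.
\end{remark}

The next proposition shows that the theorem fails, even approximately, if any of the three conditions is removed or if the forecasts are seen only at finitely many fixed times. The Brier score of a forecast probability $p$ for $Y\in\{0,1\}$ is $(p-Y)^2$.

\begin{proposition}\label{necessity}
Let $S=\{0,1\}$ and $k=2$, and let $\mu_0$ be uniform. Suppose either that one of conditions (i), (ii) and (iii) is deleted from Definition \ref{gradual} and $H_1$ is available, or that all three are kept but forecasts are available only at fixed times $0<t_1<\cdots<t_n=1$. Then there are two admissible information structures and a constant $c>0$ with the following property. In at least one of the two structures, any given function of the available forecasts has an expected Brier score at least $c$ above that of their ideal combination.
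\end{proposition}

\begin{proof}
Let $Q_1,Q_2$ be the laws of the available forecasts in two structures, and let $p_1,p_2$ be the ideal probabilities of $\{Y=1\}$. The excess score of a function $p$ in structure $i$ is $\int(p-p_i)^2\,dQ_i$. The two excesses sum to at least
\[
\tfrac12\int(p_1-p_2)^2\,d(Q_1\wedge Q_2),
\]
so it suffices to make this integral positive. We use one source, with $\tau^1_1(t)=\tau^2_1(t)=t$.

\textit{Finitely many times.} Let $B^1,B^2$ be standard Brownian motions with constant correlation $\rho\in\{0,\frac12\}$, independent of $Y$. Let forecaster $a$ see the increments of
\begin{equation}\label{basic}
L^a_t=(Y-\tfrac12)t+B^a_t.
\end{equation}
This process is its own log-likelihood ratio, and the structure is gradual. For both values of $\rho$, the available log-odds have a positive density, and the ideal log-odds are $(L^1_1+L^2_1)/(1+\rho)$. So $Q_1$ and $Q_2$ are equivalent and $p_1\neq p_2$ almost everywhere.

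\textit{Without (iii).} Let forecaster $a$ see only $L^a_1$, as a single item at position $\frac12$. This reduces to the previous case with $n=1$.

\textit{Without (ii).} Compare (\ref{basic}) with $\rho=0$ to the structure in which the correlation given $Y$ is $Y/2$. The forecasts have the same law $Q$ given $Y=0$ in both, so $Q_1\wedge Q_2\ge Q/2$. In the second structure $[L^1,L^2]_1$ reveals $Y$, so $p_2=0<p_1$ almost surely under $Q$.

\textit{Without (i).} Let $\xi$ be a white noise on $[0,1]^2\times[0,2]$, independent of $Y$. Let the evidence in a set $D$ of volume $|D|$ be $(Y-\frac12)|D|+\xi(D)$. Forecaster 1 sees the evidence at $(r_1,r_2,x)$ at time $r_1$ if $x\in[0,1]$. Forecaster 2 sees it at time $r_2$ if $x\in[1-\rho,2-\rho]$, where again $\rho\in\{0,\frac12\}$. Each forecaster's log-odds equal the total evidence they have seen. They take the form (\ref{basic}), and conditions (ii) and (iii) hold, but now $\Cov(B^1_s,B^2_t)=\rho st$.

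It follows that the processes $L^a_t-tL^a_1$ are standard Brownian bridges, independent of each other and of $(Y,L^1_1,L^2_1)$, for both values of $\rho$. The history consists of $(L^1_1,L^2_1)$ and this independent noise, so we are again in the first case with $n=1$.
\end{proof}

In the last construction, the pieces of evidence are conditionally independent and the forecasts are continuous. What is missing is any common order in which the forecasters meet the evidence. The covariance is then spread over the square instead of lying on curves.

\section{Finite forecast sequences}\label{finite}
In this section we show that the phenomenon does not depend on exact continuity or Gaussian news. We treat a binary observation with $n$ small revisions and no delays.

Let $\N_1,\ldots,\N_n$ be the news in $n$ periods, independent given $Y\in\{0,1\}$. In period $i$, forecaster $a$ sees an arbitrary $\sigma$-algebra $\N^a_i\subset\N_i$, and each forecaster is ideal given what they have seen. Let $l_0$ be the prior log-odds and let $\ell_i\in\mathbb R^k$ be the vector of revisions to the forecasters' log-odds in period $i$. Put
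\[
L=\sum_{i=1}^n\ell_i,\qquad\hat\Sigma=\sum_{i=1}^n\ell_i\ell_i^\top.
\]
Writing $\diag$ for the vector of diagonal entries, the analogue of (\ref{therule}) is the probability $\hat p$ given by
\begin{equation}\label{finiterule}
\log\frac{\hat p}{1-\hat p}=l_0+(\diag\hat\Sigma)^\top\hat\Sigma^+L.
\end{equation}

\begin{proposition}\label{rate}
Suppose that the log-likelihood ratio of each $\N_i$ is at most $\kappa/\sqrt n$ in absolute value, and that the eigenvalues of $\Sigma=E_0[\hat\Sigma]$ are at least $1/\kappa$. Let $q:\mathbb R^k\times[0,1]\to[-1,1]$ have continuous partial derivatives of orders one to three, bounded by $R\ge1$. Then
\[
\big|\mathbb E[(Y-\hat p)\,q(L,\hat p)]\big|\le CR/\sqrt n,
\]
where $C$ depends only on $k$ and $\kappa$. Consequently, for every $r:\mathbb R^k\to[0,1]$ satisfying the same derivative bounds,
\[
\mathbb E[(\hat p-Y)^2]\le\mathbb E[(r(L)-Y)^2]+2CR/\sqrt n.
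\]
\end{proposition}

The proof is a Lindeberg argument, which we defer to the Appendix. The first inequality says that $\hat p$ is nearly calibrated. The second says that it scores nearly as well as any smooth combination of the final forecasts, however much training data went into choosing that combination.

\section{Examples}\label{examples}
The first two examples show what the rule does. The other two apply our results to forecasters who fall outside the setting of Theorem \ref{main}.

\begin{example}
Let $Y$ be binary, and let two forecasters read one source without delay. Suppose their log-likelihood ratios satisfy $[L^1]_t=\alpha t$, $[L^2]_t=\beta t$ and $[L^1,L^2]_t=\omega t$, where $\omega^2<\alpha\beta$. For every $m$, equation (\ref{therule}) gives the log-odds
\[
l_0+\frac{\beta(\alpha-\omega)}{\alpha\beta-\omega^2}\,L^1_t+\frac{\alpha(\beta-\omega)}{\alpha\beta-\omega^2}\,L^2_t.
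\]
If $\omega=0$ the two forecasters' evidence is added. If the first forecaster sees everything that the second sees, then $\omega=\beta$ and the second is ignored. Any initial stretch of the revisions tells us which weights to use.
\end{example}

\begin{example}
Take the source in (\ref{basic}), with uniform $\mu_0$ and any $\rho\in(-1,1)$. Let the first forecaster have schedule $t$ and the second have schedule $t^2$. At time $t$ both have read up to position $t^2$ and only the first has read further. In terms of their published log-odds, the ideal log-odds are
\[
\frac{L^1_{t^2}+L^2_t}{1+\rho}+L^1_t-L^1_{t^2}.
\]
Thus the ideal combination can depend on a forecast that has since been superseded. Also $[L^1,L^2]_t=0$ for every $\rho$, because the covariance lies on a curve that meets the diagonal only at its ends. A rule based on simultaneous revisions would treat these forecasters as independent, however much evidence they shared.
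\end{example}

\begin{example}
Let $Y\sim N(0,1)$, and take a gradual structure in which each forecaster's view of each source is an observation of $Y$ in Gaussian white noise. A forecaster's ideal forecasts are then $N(m_t,s_t)$, where $m_t/s_t$ has quadratic variation $1/s_t-1/s_0$.

Suppose that they instead report $N(m_t,\tilde s_t)$, where $\tilde s_t=\beta s_t$ for an unknown constant $\beta>0$. This is the kind of miscalibration in Example 6.2 of \cite{WF}, where $\beta=4$. As soon as $s_t<s_0$, we have
\[
\beta=\frac{1/\tilde s_t-1/\tilde s_0}{[m/\tilde s]_t}\quad\text{almost surely.}
\]
We can therefore correct each forecaster, even if their values of $\beta$ differ, and then apply Theorem \ref{main}. The comparison of movement with reduction in uncertainty is in the spirit of \cite{AR}.
\end{example}

\begin{example}
In the model of \cite{SJPU}, and in Examples 6.1 and 6.2 of \cite{WF}, the observation is a sum of independent shocks. The news is then independent unconditionally, rather than given $Y$. Proposition \ref{delays} also handles this situation.

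Suppose that $Y\sim N(0,1)$, and that the forecasts are normal with non-random variances and continuous means $m^a_t=\mathbb E[Y|\Psi^a_t]$. Suppose that $Y$ and all of the means are jointly Gaussian, and that each pair $m^a,m^{a'}$ has the form in Proposition \ref{delays}. Calibration gives $\Cov(Y,m^a_t)=\Var m^a_t$, where covariances are now under $\mathbb P$. So if $V$ is a finite vector of published means, with covariance matrix $\Sigma$ and $d=\diag\Sigma$, then
\[
\Law(Y|V)=N\big(d^\top\Sigma^+V,\ 1-d^\top\Sigma^+d\big).
\]
This is the formula of \cite{SJPU}. Proposition \ref{delays} supplies $\Sigma$ exactly from one history. Refining the grid of times, as in the proof of Theorem \ref{main}, gives a second rule, which is ideal for all structures of this type.
\end{example}

\section{Discussion}\label{discussion}
Wilkinson and Ferro showed that revisions can stand in for past cases when testing one forecaster. We have shown that, when news is gradual, they can stand in for an unlimited training set when combining several. The revisions reveal how the forecasters' information overlaps, and calibration converts this into the likelihood of each possible observation.

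Our benchmark is the ideal forecast given everything the forecasters have published. Someone who could read the underlying news might do better. We have also taken calibration as given, so the tests of \cite{WF} are a natural first step before combining.

Condition (i) requires judgement. In the last construction of Proposition \ref{necessity}, the structure with $\rho=0$ is gradual and the one with $\rho=\frac12$ is not, yet their histories have equivalent laws. No single history can therefore confirm the condition. A persistent error shared by all sources will usually violate it, unless that error is included in the quantity being forecast. Our theorem also does not cover forecasters who adapt their schedules to the news or who learn from each other's forecasts.

Real forecasts are rounded and are issued finitely often. Equation (\ref{finiterule}) is easy to compute and has an error bound when there are no delays. For general delays we have given neither a rate of convergence nor an efficient algorithm. The penalty in Definition \ref{estimator} suggests that the rate is governed by how economically the schedules can be described, and it would be useful to make this precise.

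\appendix
\section*{Appendix: Additional proofs}

\begin{proof}[Proof of Lemma \ref{chaos}]
Let $\xi,\eta\in\mathbb R^N$ be the vectors of increments of $X$ and $X'$, multiplied by $\sqrt N$. They are jointly Gaussian and each is standard. So, in distribution, $(\xi,\eta)=(UG,U'G)$, where $G$ is a standard Gaussian vector and $UU^\top=U'U'^\top=I$.

Regard $A$ as a matrix of zeros and ones. Its Frobenius norm is at most $\sqrt{JN}$. Its row and column sums are at most $J$, so its operator norm is at most $J$. The same bounds hold for the symmetric part $D$ of $U^\top AU'$, and $NC_N(A)$ has the law of $G^\top DG$. Since $\mathbb E[C_N(A)]=\gamma(A)$, diagonalising $D$ shows that $N(C_N(A)-\gamma(A))$ has the law of
\[
\zeta=\sum_id_i(G_i^2-1),\qquad\text{where}\quad\sum_id_i^2\le JN\quad\text{and}\quad\max_i|d_i|\le J.
\]
For $|u|<\frac12$ we have $\log\mathbb E[\exp(u(G_1^2-1))]=-u-\frac12\log(1-2u)\le u^2/(1-2|u|)$. Hence, for $0<u<1/(2J)$,
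\[
\log\mathbb E[\exp(\pm u\zeta)]\le\frac{JNu^2}{1-2Ju}.
\]
Markov's inequality with $u=\sqrt e/\{J(1+2\sqrt e)\}$ gives $\mathbb P(\pm\zeta>N(2\sqrt e+2e))\le\exp(-Ne/J)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
All constants depend only on $k$ and $\kappa$. Let $\varepsilon=\kappa/\sqrt n$, and let $\lambda_i$ be the log-likelihood ratio of $\N_i$. By conditional independence, $\ell^a_i$ is the log-likelihood ratio of $\N^a_i$. So $e^{\ell^a_i}=E_0[e^{\lambda_i}|\N^a_i]$, which gives $|\ell^a_i|\le\varepsilon$.

Put $\Sigma_i=E_0[\ell_i\ell_i^\top]$. Then $E_1[\ell_i\ell_i^\top]=E_0[e^{\lambda_i}\ell_i\ell_i^\top]=\Sigma_i+O(\varepsilon^3)$. Expanding the identities $E_0[e^{\ell^a_i}]=E_1[e^{-\ell^a_i}]=1$ gives, for $z\in\{0,1\}$,
\[
E_z[\ell_i]=(z-\tfrac12)\diag\Sigma_i+O(\varepsilon^3).
\]
Given $Y=z$, let $G_i\sim N((z-\frac12)\diag\Sigma_i,\Sigma_i)$ be independent of each other and of the news, and let $G=\sum_iG_i$. The first and second moments of $\ell_i$ and $G_i$ agree up to $O(\varepsilon^3)$, and their third absolute moments are $O(\varepsilon^3)$. Replace the $\ell_i$ by the $G_i$ one at a time and use Taylor's theorem. For any $f$ whose derivatives of orders one to three are bounded by $R'$, this gives
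\begin{equation}\label{lindeberg}
|E_z[f(L)]-E_z[f(G)]|=O(R'n\varepsilon^3)=O(R'/\sqrt n).
\end{equation}

Let $p(x)$ be the probability with log-odds $l_0+(\diag\Sigma)^\top\Sigma^{-1}x$. Then $p(G)=\mathbb P(Y=1|G)$, so $\mathbb E[(Y-p(G))\,q(G,p(G))]=0$. The vector $\Sigma^{-1}\diag\Sigma$ is bounded, so we can apply (\ref{lindeberg}) to $f(x)=(z-p(x))\,q(x,p(x))$ with $R'=O(R)$. This yields
\begin{equation}\label{oracle}
\mathbb E[(Y-p(L))\,q(L,p(L))]=O(R/\sqrt n).
\end{equation}

The moment estimates above also give $\mathbb E|L|^2=O(1)$ and $\mathbb E\|\hat\Sigma-\Sigma\|^2=O(n\varepsilon^4+n^2\varepsilon^6)=O(1/n)$. Outside an event of probability $O(1/n)$ we have $\|\hat\Sigma-\Sigma\|\le1/(2\kappa)$, and then $|\hat p-p(L)|=O(\|\hat\Sigma-\Sigma\|\,|L|)$. By the Cauchy--Schwarz inequality, $\mathbb E|\hat p-p(L)|=O(1/\sqrt n)$. Since $(z-p)\,q(x,p)$ is $(1+R)$-Lipschitz in $p$, the first claim follows from (\ref{oracle}).

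For the second claim, take $q(x,p)=r(x)-p$ and use the identity
\[
(\hat p-Y)^2-(r(L)-Y)^2=2(Y-\hat p)(r(L)-\hat p)-(r(L)-\hat p)^2.\qedhere
\]
\end{proof}

\end{document}
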